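\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}_\ell}
\newcommand{\hX}{\widehat{X}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\tsigma}{\widetilde{\sigma}}

\title{NeuMiss theory from one linear equation:\\
short proofs for prediction with missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates are missing, the best predictor of a linear response changes
with the missing pattern. Le Morvan et al.\ (2020) computed it for Gaussian
covariates that are missing at random (MAR) or self-masked, and bounded the
error of its approximation by NeuMiss networks. We obtain these results from
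\textbf{one linear equation} for the conditional mean of the Gaussian score.
Solving the equation gives both closed forms. Iterating it gives the network,
and Jensen's inequality gives the error bound for data missing completely at
random. The same bound was also announced under MAR, where we show that it is
\textbf{false as stated}. We prove a \textbf{corrected MAR bound}, attained up
to a universal constant, which implies the announced one when the depth is
large enough.
\end{abstract}

\section{Introduction}

A predictor used on incomplete data must cope with up to $2^d$ missing
patterns in dimension $d$. What it should output depends on why the values are
missing. Following Rubin \cite{rubin}, they may be missing completely at
random (MCAR), missing at random (MAR), or missing for reasons tied to the
hidden values, as in self-masking.

Le Morvan, Josse, Moreau, Scornet and Varoquaux \cite{neumiss} studied this
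problem for a linear response and Gaussian covariates. Their main result has
two parts: closed forms for the Bayes predictor (their Propositions 2.1 and
2.2), and a bound showing that the Neumann iterations of a NeuMiss network
approach it exponentially fast (their Proposition 3.1). Later work uses the
closed forms to analyze pattern-by-pattern regression \cite{ayme}, and the
exponential rate to motivate NeuMiss as an imputation layer \cite{imputation}.
The first closed form is derived again in \cite{stempfle}, also from the
Gaussian conditioning formula. For the self-masking formula and the bound, we
know of no proof simpler than the original one.

In \cite{neumiss} the two parts have separate proofs, each with its own
auxiliary results. Here both come from a single vector, the conditional mean of
$\Sigma^{-1}(X-\mu)$ given the data. Our contributions are as follows.
\begin{itemize}
\item We prove \textbf{both closed forms together}, without computing an
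integral or a normalizing constant.
\item We prove the \textbf{approximation bound under MCAR} by subtracting two
recursions and applying Jensen's inequality. No eigenvalue of a submatrix is
needed.
\item We show that the \textbf{MAR clause of that bound is false}, by an
unbounded factor. This is the only part of the three propositions that we do
not prove as stated. We replace it with a sharp bound.
\end{itemize}
The proofs use no result of \cite{neumiss}. Our
Propositions~\ref{prop:mar}, \ref{prop:sm} and \ref{prop:mcar} keep the
numbers they have there.

\section{Bayes predictors from the conditional score}

\paragraph{Notations}
The covariates are $X\in\RR^d$, and the mask $M\in\{0,1\}^d$ has $M_j=1$ when
$X_j$ is missing. The sets $obs$ and $mis$ index the observed and the missing
coordinates. Subscripts select subvectors and blocks, with $\Sigma_{obs}$
short for $\Sigma_{obs,obs}$. We write $\|\cdot\|$ for the Euclidean norm and
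its operator norm, and $p_m=\PP(M=m)$. Only patterns with $p_m>0$ are
considered.

\subsection{Setting: a linear response with incomplete covariates}

The response is $Y=\beta_0^\star+\langle\beta^\star,X\rangle+\varepsilon$,
with square-integrable noise satisfying $\E[\varepsilon\mid X_{obs},M]=0$. The
Bayes predictor for the squared loss is therefore
\begin{equation}\label{eq:bayes}
f^\star=\E[Y\mid X_{obs},M]
=\beta_0^\star+\langle\beta^\star_{obs},X_{obs}\rangle
+\langle\beta^\star_{mis},\hX_{mis}\rangle,
\qquad \hX=\E[X\mid X_{obs},M].
\end{equation}

\subsection{Closed forms under MAR and self-masking}

The assumptions are those of \cite{neumiss}, where the condition on the noise
and the invertibility of $\Sigma$ are used implicitly.

\begin{assumption}[Gaussian covariates]\label{ass:gauss}
$X\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ positive definite.
\end{assumption}

\begin{assumption}[MCAR]\label{ass:mcar}
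$M$ is independent of $X$.
\end{assumption}

\begin{assumption}[MAR]\label{ass:mar}
For each $m$, $\PP(M=m\mid X)$ is a function of $X_{obs(m)}$.
\end{assumption}

Note that MCAR implies MAR. We use the abbreviations
\[
\mu_{mis|obs}=\mu_{mis}+\Sigma_{mis,obs}\Sigma_{obs}^{-1}(X_{obs}-\mu_{obs}),
\qquad
\Sigma_{mis|obs}=\Sigma_{mis}-\Sigma_{mis,obs}\Sigma_{obs}^{-1}\Sigma_{obs,mis}.
\]
The second is a Schur complement of $\Sigma$, hence positive definite.

\begin{proposition}[Closed form under MAR]\label{prop:mar}
Under Assumptions~\ref{ass:gauss} and \ref{ass:mar}, $f^\star$ is given by
\eqref{eq:bayes} with $\hX_{mis}=\mu_{mis|obs}$.
\end{proposition}

\begin{assumption}[Gaussian self-masking]\label{ass:sm}
Given $X$, the $M_k$ are independent and
\[
\PP(M_k=1\mid X)=K_k\exp\bigl(-(X_k-\tmu_k)^2/(2\tsigma_k^2)\bigr),
\qquad 0<K_k<1.
\]
\end{assumption}

\begin{proposition}[Closed form under self-masking]\label{prop:sm}
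Let $D=\mathrm{diag}(\tsigma_1^2,\dots,\tsigma_d^2)$. Under
Assumptions~\ref{ass:gauss} and \ref{ass:sm}, $f^\star$ is given by
\eqref{eq:bayes} with
\begin{equation}\label{eq:sm}
\hX_{mis}=\bigl(Id+D_{mis}\Sigma_{mis|obs}^{-1}\bigr)^{-1}
\bigl(\tmu_{mis}+D_{mis}\Sigma_{mis|obs}^{-1}\,\mu_{mis|obs}\bigr).
\end{equation}
\end{proposition}

Sections~\ref{app:lemma} and \ref{app:closed} of the Supplementary materials
prove both statements by a change of unknown. Set
\begin{equation}\label{eq:W}
Z=X-\mu,\qquad W=\E[\Sigma^{-1}Z\mid X_{obs},M],
\qquad\text{so that}\qquad \hX-\mu=\Sigma W.
\end{equation}
Up to sign, $\Sigma^{-1}Z$ is the score of $X$, that is, the gradient of its
log-density. The mean of a Gaussian law is the point where this gradient
vanishes. Applied to the conditional law of $X_{mis}$, this gives a linear
equation for $W_{mis}$, which under MAR is just $W_{mis}=0$.

\paragraph{Comparison with earlier arguments}
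The proof in \cite{neumiss} writes the law of each missing coordinate as a
ratio of integrals and treats each mechanism in turn. It uses the Gaussian
conditioning formula and a lemma on products of Gaussian functions, proved with
the Woodbury identity. Setting one gradient to zero replaces these steps.
Reading a Gaussian mean from the exponent is a textbook device
\cite[Section 2.3]{bishop}. Conditional means of scores are also standard with
incomplete data; see for instance \cite{givens}.

\section{NeuMiss networks: iterating towards the conditional score}

\subsection{The idea: follow the activations of the network}

Fix any $d\times d$ matrix $S^{(0)}$, symmetric or not. The approximation of
order $\ell$ in \cite{neumiss} is
\begin{align}
S^{(\ell)}_{obs}&=(Id-\Sigma_{obs})\,S^{(\ell-1)}_{obs}+Id,\label{eq:iter}\\
f^\star_\ell&=\beta_0^\star+\langle\beta^\star_{obs},X_{obs}\rangle
+\langle\beta^\star_{mis},\,
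\mu_{mis}+\Sigma_{mis,obs}S^{(\ell)}_{obs}Z_{obs}\rangle.\label{eq:fl}
\end{align}
(The intercept is absent from the definition in \cite{neumiss}, but is
cancelled in the proof there, so we restore it.) We wish to bound
$\Err=\E[(f^\star_\ell-f^\star)^2]$.

We follow the vectors $S^{(\ell)}_{obs}Z_{obs}$, padded with zeros. They are
the activations of the network, and each is obtained from the previous one by
an affine map followed by multiplication by the mask. This description appears
in \cite{neumiss} as an implementation device. It also shortens the analysis,
because under MAR the vector $W$ is a fixed point of the layer.

\subsection{The approximation bound under MCAR}

From now on the eigenvalues of $\Sigma$ are less than $1$, and $\nu$ is the
smallest one.

\begin{proposition}[MCAR bound]\label{prop:mcar}
Under Assumptions~\ref{ass:gauss} and \ref{ass:mcar}, for every $\ell\ge1$,
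\begin{equation}\label{eq:bound}
\Err\;\le\;B_\ell:=\frac{(1-\nu)^{2\ell}\|\beta^\star\|^2}{\nu}\,
\E\Bigl[\bigl\|Id-S^{(0)}_{obs}\Sigma_{obs}\bigr\|^2\Bigr].
\end{equation}
\end{proposition}

The proof is in Section~\ref{app:mcar}. Each layer shrinks the distance to $W$
by a factor $1-\nu$, and $W$ is the conditional mean of a vector with
covariance $\Sigma^{-1}$, which accounts for $1/\nu$. The first step is the
usual error recursion of a stationary iterative method
\cite[Chapter 4]{saad}. By comparison, the proof in \cite{neumiss} uses a
separate convergence result for the matrices $S^{(\ell)}_{obs}$, matrix square
roots, and three spectral comparisons between $\Sigma$ and its blocks.

\subsection{Under MAR, rare patterns require more depth}

Inequality \eqref{eq:bound} is also claimed under MAR in \cite{neumiss}. The
argument there uses $\E[Z_{obs}Z_{obs}^\top\mid M]=\Sigma_{obs}$. This identity
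can fail under MAR, since the mask may select unusual observed values. The
following bound accounts for that selection.

\begin{proposition}[MAR bound]\label{prop:marbound}
Under Assumptions~\ref{ass:gauss} and \ref{ass:mar}, for every $\ell\ge1$,
\[
\Err\;\le\;B'_\ell:=\frac{(1-\nu)^{2\ell+2}\|\beta^\star\|^2}{\nu}\,
\E\Bigl[\frac{1+\log(1/p_M)}{1+\ell}\,
\bigl\|Id-S^{(0)}_{obs}\Sigma_{obs}\bigr\|^2\Bigr].
\]
In particular, \eqref{eq:bound} holds under MAR whenever
$\ell\ge\max_m\log(1/p_m)$.
\end{proposition}

\begin{proposition}[The correction is necessary]\label{prop:counter}
For every $\ell\ge1$ and $C>0$, there is a model satisfying the hypotheses of
Proposition~\ref{prop:marbound} in which
\[
\Err>C\,B_\ell\qquad\text{and}\qquad\Err\ge B'_\ell/2000.
\]
It can be chosen with $d=2$, or alternatively with $S^{(0)}=Id$. Moreover,
\eqref{eq:bound} fails in a MAR model with $\max_m\log(1/p_m)\le131\,\ell$.
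\end{proposition}

Thus both the bound and the depth threshold of
Proposition~\ref{prop:marbound} are sharp up to universal constants. The proofs
are in Sections~\ref{app:marbound} and \ref{app:counter}. The logarithm is the
cost of selecting a Gaussian statistic after seeing the data, an idea we take
from Russo and Zou \cite{russo}, who also show its tightness for threshold
rules. Ayme et al.\ \cite[Example 2.5]{ayme} used a threshold mask like ours to
show that, under MAR, Gaussian covariates need not remain Gaussian given $M$.

\section{Discussion and conclusion}

The closed forms and the approximation bound describe the same vector $W$. The
Bayes predictor solves a linear system for it, and the network iterates on that
system. The proofs also separate the roles of the two classical mechanisms. MAR
makes $W$ a fixed point of the layer, which is enough for exponential
convergence. MCAR is used only in the last step, to average over patterns.
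Without it, a pattern of probability $p$ may cost a further factor of order
$\log(1/p)$.

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary materials}\end{center}

\section{Proofs}

Sections~\ref{app:lemma}--\ref{app:mcar} contain the whole simplified proof.
Sections~\ref{app:marbound} and \ref{app:counter} concern only the correction
of the MAR bound.

\subsection{Proof of Lemma~\ref{lem:score}}\label{app:lemma}

\begin{lemma}[The linear equation]\label{lem:score}
Let Assumption~\ref{ass:gauss} hold. Put $\Lambda=0$ under MAR (with $\tmu$
arbitrary), and $\Lambda=D^{-1}$ under Gaussian self-masking. Then, almost
surely,
\[
W_{mis}=\Lambda_{mis}\,(\tmu_{mis}-\hX_{mis}).
\]
\end{lemma}

\begin{proof}
By Bayes' rule, the density of $X_{mis}$ given $M=m$ and $X_{obs}=x_{obs}$ is
proportional to the density of $X$ at $x$ times $\PP(M=m\mid X=x)$. After
dropping the factors free of $x_{mis}$, this is $e^{-q(x_{mis})/2}$, where
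\[
q(x_{mis})=(x-\mu)^\top\Sigma^{-1}(x-\mu)
+(x-\tmu)_{mis}^\top\,\Lambda_{mis}\,(x-\tmu)_{mis}.
\]
A strictly convex quadratic is symmetric about its minimizer, so this minimizer
is the conditional mean $\hX_{mis}$. Hence
$0=\frac12\nabla q(\hX_{mis})=W_{mis}+\Lambda_{mis}(\hX-\tmu)_{mis}$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:mar} and \ref{prop:sm}}
\label{app:closed}

The observed rows of $\hX-\mu=\Sigma W$ give
$W_{obs}=\Sigma_{obs}^{-1}(Z_{obs}-\Sigma_{obs,mis}W_{mis})$. Substituting in
the missing rows,
\[
\hX_{mis}=\mu_{mis|obs}+\Sigma_{mis|obs}W_{mis}.
\]
Under MAR, Lemma~\ref{lem:score} gives $W_{mis}=0$, which proves
Proposition~\ref{prop:mar}. Under self-masking it gives
\[
D_{mis}\Sigma_{mis|obs}^{-1}(\hX_{mis}-\mu_{mis|obs})=\tmu_{mis}-\hX_{mis}.
\]
This is \eqref{eq:sm}, since
$Id+D_{mis}\Sigma_{mis|obs}^{-1}=(\Sigma_{mis|obs}+D_{mis})\Sigma_{mis|obs}^{-1}$
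is invertible. \qed

\subsection{Proof of Proposition~\ref{prop:mcar}}\label{app:mcar}

Let $P=\mathrm{diag}(1-M)$ and $T=Id-\Sigma$, so that $\|T\|=1-\nu$. Let
$W^{(\ell)}\in\RR^d$ and $R\in\RR^{d\times d}$ be $S^{(\ell)}_{obs}Z_{obs}$ and
$Id-S^{(0)}_{obs}\Sigma_{obs}$, padded with zeros. We have $PW=W$ by
Lemma~\ref{lem:score}, and $PZ=P\Sigma W$ by \eqref{eq:W}. Together with
\eqref{eq:iter}, this gives
\[
W=P(TW+Z),\qquad W^{(\ell)}=P(TW^{(\ell-1)}+Z),\qquad W-W^{(0)}=RW.
\]
Subtracting, $W-W^{(\ell)}=(PT)^\ell RW$. By \eqref{eq:bayes}, \eqref{eq:W} and
\eqref{eq:fl},
\begin{equation}\label{eq:error}
f^\star-f^\star_\ell=a_M^\top W,
\qquad\text{where}\quad
a_M^\top=\beta^{\star\top}(Id-P)\,\Sigma\,(PT)^\ell R.
\end{equation}
The vector $a_M$ depends only on $M$, so Jensen's inequality for the
conditional mean $W$ yields
\begin{equation}\label{eq:jensen}
\Err\le\E\bigl[(a_M^\top\Sigma^{-1}Z)^2\bigr].
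\end{equation}
So far only MAR has been used. Under MCAR, $a_M$ is independent of $Z$, and the
right-hand side equals $\E[a_M^\top\Sigma^{-1}a_M]\le\E\|a_M\|^2/\nu$. Finally
$\|a_M\|\le\|\beta^\star\|(1-\nu)^\ell\|R\|$, because $P$, $Id-P$ and $\Sigma$
have norm at most $1$. \qed

\subsection{Proof of Proposition~\ref{prop:marbound}}\label{app:marbound}

\paragraph{The cost of conditioning on a pattern.}
For any standard Gaussian variable $g$, Jensen's inequality gives
\[
\exp\bigl(\tfrac14\E[g^2\mid M=m]\bigr)\le\E[e^{g^2/4}\mid M=m]
\le\E[e^{g^2/4}]/p_m=\sqrt2/p_m.
\]
For fixed $m$, the variable $a_m^\top\Sigma^{-1}Z$ is centered Gaussian with
variance at most $\|a_m\|^2/\nu$. Hence \eqref{eq:jensen} implies
\begin{equation}\label{eq:select}
\Err\le\frac4\nu\,\E\bigl[(1+\log(1/p_M))\,\|a_M\|^2\bigr].
\end{equation}

\paragraph{A finer bound on $a_M$.}
Put $\rho=1-\nu$, $A=PTP$ and $F=(Id-P)TP$. Since $R=PR$ and
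$(Id-P)\Sigma P=-F$, we have $a_M^\top=-\beta^{\star\top}FA^\ell R$. From
$0\preceq T\preceq\rho\,Id$ we get $0\preceq A\preceq\rho\,Id$ and
$F^\top F=PT^2P-A^2\preceq\rho A-A^2$. With $n=2\ell+1$, it follows that
\[
\|FA^\ell\|^2\le\max_{0\le s\le\rho}s^n(\rho-s)
=\frac{\rho^{n+1}}{(n+1)(1+1/n)^n}
\le\frac{\rho^{2\ell+2}}{4(\ell+1)}.
\]
Inserting $\|a_M\|\le\|\beta^\star\|\,\|FA^\ell\|\,\|R\|$ in \eqref{eq:select}
finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Fix $\ell\ge1$. Take $\nu=1/(8\ell)$, $\mu=0$, $\beta_0^\star=0$,
$\beta^\star=(0,1)$ and
\[
\Sigma=\begin{pmatrix}2\nu&\sqrt{\nu/2}\\ \sqrt{\nu/2}&\nu+1/2\end{pmatrix},
\]
whose eigenvalues are $\nu$ and $2\nu+1/2<1$. Let $g=X_1/\sqrt{2\nu}$, a
standard Gaussian variable. Always observe $X_1$, and hide $X_2$ exactly when
$g>t$. This mechanism is MAR, and \eqref{eq:error} reads
\begin{equation}\label{eq:example}
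f^\star-f^\star_\ell=\tfrac12(1-2\nu)^\ell\,r\,g\,\mathbf 1_{g>t},
\qquad r=1-2\nu S^{(0)}_{11}.
\end{equation}
By Bernoulli's inequality, $(1-2\nu)^{2\ell}\ge1/2$.

\paragraph{Two covariates.}
Take $S^{(0)}=\Sigma^{-1}$ and $t\ge1$, and let $p=\PP(g>t)$. Then $R=0$ on the
complete pattern, and $\|R\|=|r|=1/(1+4\nu)$ on the other one. Integrating the
Gaussian density over $[t,t+1]$ gives $p\ge e^{-(t+1)^2/2}/\sqrt{2\pi}$, so
$\log(1/p)\le2t^2+1$. Therefore
\[
\Err\ge\tfrac18\,t^2pr^2,\qquad
B_\ell\le8\ell\,pr^2,\qquad
B'_\ell\le32\,t^2pr^2.
\]
Thus $\Err\ge B'_\ell/256$, while $\Err/B_\ell\ge t^2/(64\ell)$ is unbounded in
$t$. For $t^2=65\ell$, inequality \eqref{eq:bound} already fails, and
$\max_m\log(1/p_m)=\log(1/p)\le131\,\ell$.

\paragraph{The plain Neumann series.}
Take $t=0$ and concatenate $k$ independent copies of the model, with
$S^{(0)}=Id$. The mechanism is still MAR, and $\|\beta^\star\|^2=k$,
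$\|R\|\le1$, $p_M=2^{-k}$. The errors \eqref{eq:example} of the blocks add up,
each with $r=1-2\nu$. As $\ell+1\le2\ell$, we obtain
$f^\star-f^\star_\ell\ge\frac14\sum_{i=1}^k\max(g_i,0)$. The right-hand side
has mean $k/(4\sqrt{2\pi})$, so
\[
\Err\ge\frac{k^2}{32\pi},\qquad
B_\ell\le8\ell k,\qquad
B'_\ell\le8k(1+k\log2)\le16k^2.
\]
Thus $\Err\ge B'_\ell/(512\pi)\ge B'_\ell/2000$, while $\Err/B_\ell$ is
unbounded in $k$. \qed

\end{document}
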